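\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,booktabs}
\usepackage[round]{natbib}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\cO}{\mathcal{O}}

\title{The Sharp Complexity of MGDA under Generalized Smoothness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study multi-objective optimization with $K$ objectives satisfying $\|\nabla^2f_i\|\le\ell(\|\nabla f_i\|)$. The existing analysis of the multiple gradient descent algorithm (MGDA) in this setting needs $\ell$ to grow at most quadratically. It uses $\cO(\epsilon^{-11})$ exact or $\cO(\epsilon^{-17})$ stochastic gradients to keep each update within $\epsilon$ of the conflict-avoidant (CA) direction. We show that the complexity is governed by the number $M$ defined by $\int_0^M z\,dz/\ell(z)=\Delta$, where $\Delta$ is the initial gap. Whenever $M$ exists, MGDA finds an $\epsilon$-accurate Pareto stationary point within $\lceil M^2/\epsilon^2\rceil$ iterations. A stochastic version also achieves an $\epsilon$-level CA distance in each iteration with $\cO(\epsilon^{-4})$ samples. Its dependence $M^2\sigma^2\epsilon^{-4}$ on the problem is optimal up to a logarithm for every $\ell$. For $(L_0,L_1)$-smooth objectives, the minimax sample complexity at confidence $1-\delta$ is $\Theta((L_0\Delta+L_1^2\Delta^2)\sigma^2\epsilon^{-4}\log(K/\delta))$. Among methods that worsen no objective, the deterministic bound is optimal when $\ell(2z)=\cO(\ell(z))$, and no finite bound exists once $\Delta>\int_0^\infty z\,dz/\ell(z)$.
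\end{abstract}

\section{Introduction}
Training one model for several tasks \citep{sener} leads to the multi-objective optimization (MOO) problem
\begin{equation}
\min_{x\in\R^m}F(x):=(f_1(x),\dots,f_K(x)).
\end{equation}
A step that helps one objective can hurt another. The multiple gradient descent algorithm (MGDA) \citep{fliege00,desideri} avoids this by following the shortest vector in the convex hull of the gradients, called the conflict-avoidant (CA) direction. Its stochastic variants \citep{liu,fernando,chen24,xiao} are therefore judged on two counts: how fast they approach Pareto stationarity, and how close their updates stay to the CA direction.

Most of this theory concerns $L$-smooth losses, although the curvature of a neural network loss tends to grow with its gradient \citep{zhang20}. \citet{source} gave the first analysis of MGDA under the generalized $\ell$-smoothness of \citet{li}. They require $z^2/\ell(2z)$ to be increasing. For stationarity with a small \textbf{average CA distance}, they obtain complexities $\cO(\epsilon^{-2})$ with exact gradients and $\cO(\epsilon^{-4})$ with stochastic ones. For a small \textbf{iteration-wise CA distance}, these become $\cO(\epsilon^{-11})$ and $\cO(\epsilon^{-17})$. This leaves the following question.
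\begin{list}{}{\leftmargin=0.3in}
\item[Q.]\textit{For which $\ell$ can conflict-avoidant optimization succeed, and what does it cost?}
\end{list}
There are \textbf{two obstacles}. First, the individual gradients need not be small near a Pareto stationary point. The curvature can thus stay large until the end, which does not happen with one objective. Second, the CA direction is only $\frac12$-H\"older continuous in the gradients. A single $\epsilon$-accurate direction can cost $\epsilon^{-4}$ samples, and $\epsilon^{-2}$ directions are needed.

\subsection{Our Contributions}
\noindent\textbf{A sharp condition on $\ell$.} Let $\Psi(s)=\int_0^s z\,dz/\ell(z)$, and let $\Delta$ bound the initial gaps. We replace the growth restriction on $\ell$ by the condition $\Delta<\Psi(\infty)$. If $\Delta>\Psi(\infty)$, no finite number of exact gradients guarantees an approximately Pareto stationary point at which no objective has become worse.

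\smallskip
\noindent\textbf{Convergence analysis.} Put $M=\Psi^{-1}(\Delta)$. The directions of MGDA satisfy $\sum_t\|d_t\|^2\le M^2$, with the best possible constant (Theorem~\ref{thm:det}). In the stochastic setting, we reduce the cost of an $\epsilon$-level iteration-wise CA distance from $\cO(\epsilon^{-17})$ to $\cO(\epsilon^{-4})$ (Theorem~\ref{thm:sto}). With one more logarithmic factor, the guarantee holds for all iterations simultaneously and no objective ever increases. The noise may have infinite variance, in which case the exponent changes.

\smallskip
\noindent\textbf{Matching lower bounds.} The stochastic bound is optimal up to a logarithm for every $\ell$, and up to a constant for $(L_0,L_1)$-smoothness (Corollary~\ref{cor:tight}). Among methods that worsen no objective, the deterministic bound is optimal up to an absolute constant for every $\ell$ allowed by \citet{source} (Corollary~\ref{cor:det}). In particular, such methods need $\Omega(L_1^2\Delta^2/\epsilon^2)$ gradients on two $(L_0,L_1)$-smooth objectives, whereas one objective needs only $\cO(L_0\Delta/\epsilon^2+L_1\Delta/\epsilon)$ \citep{vankov,tyurin}.

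\subsection{Related Works}
\textbf{Gradient-based multi-objective optimization.} For $L$-smooth objectives, the deterministic rate $\cO(\epsilon^{-2})$ is due to \citet{fliege19}. H\"older continuity of the CA direction was studied by \citet{svaiter}, \citet{chen24} and \citet{huang}. The first and last of these also show that the exponent $\frac12$ is sharp. \citet{chen26} improved the stationarity rate of mini-batch MGDA by using the Lipschitz continuity of the \emph{length} of this direction. Our Lemma~\ref{lem:pert} is an inexact, local form of these two continuity properties.

The best iteration-wise guarantee we know of follows from Theorems 1 and 2 of \citet{huang}. Taking $\epsilon^{-2}$ batches of size $\epsilon^{-4}$ in those theorems gives $\cO(\epsilon^{-6})$ samples, for two $L$-smooth objectives with bounded gradients. Adaptive batch sizes appear in \citet{yang}, where the required accuracy increases as the direction gets shorter. Our rule goes the opposite way. Table~\ref{tab} collects the comparison.

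\smallskip
\noindent\textbf{Generalized smoothness.} The $(L_0,L_1)$ condition comes from \citet{zhang20}. \citet{li} introduced $\ell$-smoothness and the technique of bounding gradients through function values, which \citet{source} brought to MOO and which we also use. \citet{li} further showed that constant-step gradient descent can be exponentially slow for quadratic $\ell$. \citet{tyurin} derived a single-objective step size given by an integral of $1/\ell$, and treated superquadratic $\ell$ in the nonconvex case under an additional gradient bound. Our step is also such an integral, taken along a different comparison curve. In MOO, \citet{zhuo} obtain $\cO(\epsilon^{-3})$ for stationarity by variance reduction. They assume mean-square smoothness of the stochastic gradients, keep the growth restriction, and do not bound the iteration-wise CA distance.

\begin{table}[t]
\centering\small
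\begin{tabular}{lllll}
\toprule
Result & Assumptions & Gradients & CA distance & Complexity\\
\midrule
\citet{source} & (GS), (QG) & exact & average & $\cO(\epsilon^{-2})$\\
\citet{source} & (GS), (QG) & exact & iteration-wise & $\cO(\epsilon^{-11})$\\
\textbf{Theorem \ref{thm:det}} & (GS) & exact & iteration-wise & $\lceil M^2\epsilon^{-2}\rceil$\\
\midrule
\citet{source} & (GS), (QG) & stochastic & average & $\cO(\epsilon^{-4})$\\
\citet{zhuo} & (MS), (QG) & stochastic & average & $\cO(\epsilon^{-3})$\\
\citet{source} & (GS), (QG) & stochastic & iteration-wise & $\cO(\epsilon^{-17})$\\
\citet{xiao} & (LS), (BG) & stochastic & iteration-wise & $\cO(\epsilon^{-12})$\\
\citet{huang} & (LS), (BG), $K=2$ & stochastic & iteration-wise & $\cO(\epsilon^{-6})$\\
\textbf{Corollary \ref{cor:tight}} & (GS) & stochastic & iteration-wise & $\Theta(M^2\sigma^2\epsilon^{-4})$\\
\bottomrule
\end{tabular}
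\caption{Cost of $\epsilon$-accurate Pareto stationarity with an $\epsilon$-level CA distance. (LS): $L$-smoothness. (GS): $\ell$-smoothness. (MS): its mean-square version. (QG): $z^2/\ell(2z)$ is increasing. (BG): bounded gradients. Stochastic rows assume bounded variance. Our rows need $M<\infty$, and the last omits a logarithmic factor that does not depend on $\epsilon$.}
\label{tab}
\end{table}

\section{Preliminaries}
\subsection{Generalized smoothness}
Throughout, $\ell:[0,\infty)\to(0,\infty)$ is continuous and non-decreasing.
\begin{definition}[\citealp{li}]
A twice differentiable $f:\R^m\to\R$ is $\ell$-smooth if $\|\nabla^2f(x)\|\le\ell(\|\nabla f(x)\|)$ for all $x$.\footnote{Requiring the bound almost everywhere is equivalent. On almost every line, $\nabla f$ is then differentiable everywhere with a locally essentially bounded derivative, hence locally absolutely continuous. The resulting Lipschitz bounds extend to all lines by continuity.}
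\end{definition}
Given $\Delta>0$, define
\begin{equation}
\Psi(s)=\int_0^s\frac{z\,dz}{\ell(z)},\qquad M=\sup\{s\ge0:\Psi(s)\le\Delta\}.
\end{equation}
Thus $M$ is finite exactly when $\Delta<\Psi(\infty)$, and then $\Psi(M)=\Delta$. For example,
\[
M^2=\begin{cases}
2L\Delta, & \ell(z)=L,\\
\Theta(L_0\Delta+L_1^2\Delta^2), & \ell(z)=L_0+L_1z,\\
(L_0/L_1)(e^{2L_1\Delta}-1), & \ell(z)=L_0+L_1z^2.
\end{cases}
\]
The middle line follows from $M^2/(2\ell(M))\le\Delta\le M^2/\ell(M)$. The superquadratic function $\ell(z)=L_0+L_1z^2\log(e+z)$ also has $M<\infty$ for every $\Delta$.

\subsection{Pareto stationarity, CA direction and CA distance}
Let $\W$ be the probability simplex in $\R^K$, and let $\nabla F(x)$ have columns $\nabla f_i(x)$. The \emph{CA direction} $d^*(x)$ is the shortest vector in $\{\nabla F(x)w:w\in\W\}$. Within this set it is characterized by
\begin{equation}\label{eq:opt}
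\langle\nabla f_i(x),d^*(x)\rangle\ge\|d^*(x)\|^2\qquad\text{for all }i\in[K].
\end{equation}
\begin{definition}
A point $x$ is an $\epsilon$-accurate Pareto stationary point if $\|d^*(x)\|\le\epsilon$. The CA distance of a direction $d$ at $x$ is $\|d-d^*(x)\|$.
\end{definition}
A stochastic method has an actual update direction $d_t$ and a weighted true gradient $\nabla F(x_t)w_t$. \citet{source} bound the CA distance of the latter. Our upper and lower bounds cover both. Inequalities between vectors are componentwise, and $z_+=\max\{z,0\}$.

\section{MGDA Algorithms with a Gradient Budget}
\subsection{Deterministic MGDA}
Our methods maintain a number $B_t$, the \emph{budget}, such that every objective is within $\Psi(B_t)$ of its infimum. Along a unit direction in which all objectives initially decrease at rate at least $\gamma\le B$, they move a distance
\begin{equation}\label{eq:step}
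\Lambda(B,\gamma)=\int_0^\gamma\frac{dz}{\ell\big(\sqrt{B^2-\gamma^2+z^2}\big)}\le\frac{\gamma}{\ell(0)}.
\end{equation}
We will show that $B^2$ can then be lowered by $\gamma^2$. For $\ell\equiv L$, this is the usual step size $1/L$.

\begin{algorithm}[ht]
\caption{MGDA with a gradient budget}\label{alg:det}
\begin{algorithmic}[1]
\STATE \textbf{Initialize:} $x_0$ and $B_0=M$
\FOR{$t=0,1,\dots$}
\STATE $d_t=d^*(x_t)$ and $\gamma_t=\|d_t\|$; stop if $\gamma_t=0$
\STATE $x_{t+1}=x_t-\Lambda(B_t,\gamma_t)\,d_t/\gamma_t$ and $B_{t+1}=\sqrt{B_t^2-\gamma_t^2}$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Stochastic MGDA with Pilot Sampling}
One \emph{sample} at $x$ returns stochastic gradients $g_1(x;\zeta),\dots,g_K(x;\zeta)$ for a fresh, independent $\zeta$. Their noise has scale $\sigma$ and a finite moment of order $p\in(1,2]$; see Assumption~\ref{as:noise}. We write $q=p/(p-1)$, so bounded variance means $p=q=2$.

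The routine $\mathrm{Est}(x,\theta)$ is the median-of-means estimator \citep{nemirovski,hsu}. It draws $k$ groups of $1+\lfloor(96\sigma/\theta)^q\rfloor$ samples. For each objective, it forms the $k$ group means and finds the smallest ball that is centered at one of them and contains more than $k/2$ of them. The center is the corresponding column of the output.

The weights need not be exact. We call $w\in\W$ \emph{$\tau$-accurate} for a matrix $G=(g_1,\dots,g_K)$ if
\begin{equation}\label{eq:acc}
\langle g_i,Gw\rangle\ge\|Gw\|^2-\tau^2\qquad\text{for all }i\in[K].
\end{equation}
This says that the Frank--Wolfe gap of $\frac12\|Gw\|^2$ is at most $\tau^2$. Such a $w$ is found in $\cO(1+\max_i\|g_i\|^2/\tau^2)$ Frank--Wolfe steps \citep[Theorem 2]{jaggi}, using only $G^\top G$ and no new samples.

A gradient error $e$ moves the CA direction by about $\sqrt{e\|d^*\|}$. Algorithm~\ref{alg:sto} therefore measures $\|d^*\|$ with a small pilot batch and then chooses the main batch accordingly. Long directions are expensive, but they also use up the budget quickly.

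\begin{algorithm}[ht]
\caption{Stochastic MGDA with pilot sampling}\label{alg:sto}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $x_0$, stationarity tolerance $\epsilon$, CA tolerance $\eta$, number of groups $k$
\STATE $a=\epsilon/12$, \ $\tau=\min\{a,\eta/4\}$, \ $B_0=2M$, \ $T=\lceil4M^2/a^2\rceil$
\FOR{$t=0,\dots,T-1$}
\STATE $\tilde G_t=\mathrm{Est}(x_t,a)$ and $\tilde d_t=\tilde G_t\tilde w_t$, where $\tilde w_t$ is $\tau$-accurate for $\tilde G_t$
\STATE $\gamma_t=\min\{(\|\tilde d_t\|-5a)_+,B_t\}$ and $\theta_t=\min\{a,\ \eta^2/(8(\gamma_t+\epsilon))\}$
\STATE $\hat G_t=\mathrm{Est}(x_t,\theta_t)$ and $d_t=\hat G_tw_t$, where $w_t$ is $\tau$-accurate for $\hat G_t$
\STATE $u_t=d_t/\|d_t\|$ if $\|d_t\|>\tau$, and $u_t=0$ otherwise
\STATE $x_{t+1}=x_t-\Lambda(B_t,\gamma_t)u_t$ and $B_{t+1}=\sqrt{B_t^2-\gamma_t^2}$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Convergence Analysis under Iteration-wise CA Distance}
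\subsection{Deterministic setting}
\begin{assumption}\label{as:gap}
For all $i\in[K]$, $f_i^*:=\inf f_i>-\infty$ and $f_i(x_0)-f_i^*\le\Delta$.
\end{assumption}
\begin{assumption}\label{as:smooth}
Every $f_i$ is $\ell$-smooth.
\end{assumption}

\begin{theorem}\label{thm:det}
Let Assumptions \ref{as:gap} and \ref{as:smooth} hold with $M<\infty$. Algorithm~\ref{alg:det} is well defined, has zero CA distance, and satisfies $F(x_{t+1})\le F(x_t)$ and
\[
\sum_{t\ge0}\|d^*(x_t)\|^2\le M^2.
\]
Hence one of its first $\lceil M^2/\epsilon^2\rceil$ iterates is an $\epsilon$-accurate Pareto stationary point. The same conclusions hold if each step is the longest one along which all objectives are non-increasing, provided these steps are finite.
\end{theorem}

The last step rule is the original one of \citet{desideri}, and it uses neither $\ell$ nor $\Delta$. The proof is in Appendix~\ref{app:det}. It rests on two lemmas about an $\ell$-smooth $f$ with $f^*=\inf f>-\infty$.

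\begin{lemma}\label{lem:grad}
For every $x$, $\Psi(\|\nabla f(x)\|)\le f(x)-f^*$.
\end{lemma}

\begin{lemma}\label{lem:desc}
Let $0<\gamma\le B$, $\xi\ge0$, $\|u\|\le1$ and $\Lambda=\Lambda(B,\gamma)$. Suppose that $\langle\nabla f(x),u\rangle\ge\gamma-\xi$ and $f(x)-f^*+\xi\Lambda\le\Psi(B)$. Then
\[
f(x-\Lambda u)\le f(x)-\Psi(B)+\Psi\big(\sqrt{B^2-\gamma^2}\big)+\xi\Lambda.
\]
If $\xi=0$, then $s\mapsto f(x-su)$ is non-increasing on $[0,\Lambda]$.
\end{lemma}

Lemma~\ref{lem:grad} sharpens Lemma 3.5 of \citet{li}, which has the smaller function $z^2/(2\ell(2z))$ in place of $\Psi(z)$. That lemma gives \citet{source} a gradient bound $\bar M\ge M$, and their iteration count is of order at least $K(1+\Delta)\bar M^2/\epsilon^2$. For $\ell(z)=L_0+L_1z^2$, their $\bar M$ is infinite as soon as $\Delta\ge1/(8L_1)$, while $M$ is always finite.

\subsection{Stochastic setting}
\begin{assumption}\label{as:noise}
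There are $\sigma\ge0$ and $p\in(1,2]$ such that, for all $x$ and $i$, $\E g_i(x;\zeta)=\nabla f_i(x)$ and $\E\|g_i(x;\zeta)-\nabla f_i(x)\|^p\le\sigma^p$.
\end{assumption}
We seek the two guarantees
\begin{gather}
\frac1T\sum_{t=0}^{T-1}\|\nabla F(x_t)w_t\|^2\le\epsilon^2,\label{eq:stat}\\
\max\big\{\|d_t-d^*(x_t)\|,\ \|\nabla F(x_t)w_t-d^*(x_t)\|\big\}\le\eta.\label{eq:ca}
\end{gather}
Below, $c_p$ and $C_p$ denote positive constants that depend only on $p$, and $\kappa_0=\ell(2M)/\ell(0)$.

\begin{theorem}\label{thm:sto}
Let Assumptions \ref{as:gap}--\ref{as:noise} hold, and let $0<\epsilon\le M<\infty$, $\eta\in(0,\infty]$ and $\delta\in(0,1)$. Algorithm~\ref{alg:sto} always uses at most
\begin{equation}\label{eq:cost}
C_p\,k\left[\frac{M^2}{\epsilon^2}\Big(1+\frac{\sigma^q}{\epsilon^q}\Big)+\Big(\frac{\sigma M}{\eta^2}\Big)^q\right]
\end{equation}
samples, and it has the following properties.
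\begin{enumerate}
\item[(a)] Let $k\ge8+\log_2(K\kappa_0^2/\delta)$. For each $t<T$, \eqref{eq:stat} and \eqref{eq:ca} hold with probability at least $1-\delta$.
\item[(b)] Let $k\ge8+\log_2(KT/\delta)$. With probability at least $1-\delta$, \eqref{eq:stat} holds, both \eqref{eq:ca} and $F(x_{t+1})\le F(x_t)$ hold for all $t<T$, and the iterate with the smallest $\gamma_t$ is an $\epsilon$-accurate Pareto stationary point.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:sto}. For $p=2$ and $\eta=\epsilon$, part (a) gives the conclusions of both Theorem 2 and Theorem 6 of \citet{source} with $\cO(\epsilon^{-4})$ samples. The dependence on $K$ and $1/\delta$ is logarithmic instead of polynomial, and the exact gradient used in their warm start is not needed.

Our method makes several weight updates per iteration, where theirs makes one. The improvement survives if every weight update is counted. On the event in (b), all estimated gradients have norm at most $M+a$, so for $\eta=\epsilon$ the whole run takes $\cO(M^4/\epsilon^4)$ Frank--Wolfe steps. Their iteration-wise guarantees take $\Theta(\epsilon^{-11})$ weight updates.

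\section{Lower Bounds}
Here an algorithm may be randomized and may query any points. It has a fixed budget of $N$ samples, knows $\ell,\Delta,\sigma,p$, and must succeed on every instance of Assumptions \ref{as:gap}--\ref{as:noise}, in every dimension. All proofs are in Appendix~\ref{app:low}.

\subsection{Stationarity without worsening any objective}
Pareto stationarity alone can be reached by minimizing $f_1$ and ignoring the other objectives. MGDA delivers more, since its output is also no worse than $x_0$ in any objective. This requirement accounts for the factor $M^2$, even when it is slightly relaxed.

\begin{theorem}\label{thm:harm}
There is an absolute constant $c>0$ with the following property. Let $K\ge2$, $p=2$, $\sigma\ge0$, and let $s>0$ satisfy $\Psi(s)<\Delta$. Put
\[
\Gamma=\min\Big\{s,\ \frac{\ell(s)(\Delta-\Psi(s))}{s}\Big\},
\]
and let $0<\epsilon\le c\Gamma$. Suppose that an algorithm returns, with probability at least $2/3$, an $\epsilon$-accurate Pareto stationary point $\hat x$ with $f_i(\hat x)\le f_i(x_0)+\Gamma^2/(576\,\ell(s))$ for all $i$. Then, even if each sample also reveals $F(x)$ exactly,
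\[
N\ge c\,\frac{\Gamma^2}{\epsilon^2}\Big(1+\frac{\sigma^2}{\epsilon^2}\Big).
\]
\end{theorem}

\begin{corollary}\label{cor:det}
For $K\ge2$ and $p=2$, consider finding, with probability at least $2/3$, an $\epsilon$-accurate Pareto stationary point $\hat x$ with $F(\hat x)\le F(x_0)$.
\begin{enumerate}
\item[(a)] Let $M<\infty$, $\kappa=\ell(M)/\ell(M/2)$ and $\epsilon\le cM/(2\kappa)$. Then $\Omega(\kappa^{-2}M^2\epsilon^{-2}(1+\sigma^2\epsilon^{-2}))$ samples are necessary. If $z^2/\ell(2z)$ is non-decreasing, then $\kappa\le4$.
\item[(b)] If $\Delta>\Psi(\infty)$, no finite budget suffices for any $\epsilon>0$, even when $\sigma=0$.
\end{enumerate}
\end{corollary}

\subsection{Iteration-wise CA distance}
The next bound involves no regularity constant of $\ell$.

\begin{theorem}\label{thm:ca}
Let $K\ge2$ and $0<\delta\le1/4$. Let $s,\eta>0$ satisfy $\Psi(s)<\Delta$, $\eta\le s/6$ and $64\eta^2\le\sigma s$. Suppose that an algorithm returns a vector $d$, or weights $w\in\W$ defining $d=\nabla F(x_0)w$, such that $\|d-d^*(x_0)\|\le\eta$ with probability at least $1-\delta$. Then
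\[
N\ge\frac12\Big(\frac{\sigma s}{32\eta^2}\Big)^q\log\frac{K}{6\delta}.
\]
In particular, no finite budget suffices if $M=\infty$ and $\sigma>0$.
\end{theorem}

\begin{corollary}\label{cor:tight}
Let $K\ge2$, $0<\delta\le1/4$, $M<\infty$ and $0<\epsilon\le\min\{M,\sigma\}/12$. Let $N^*$ be the least budget with which an algorithm can give the guarantee of Theorem~\ref{thm:sto}(a) for $\eta=\epsilon$. For every $\ell$,
\[
c_p\Big(\frac{\sigma M}{\epsilon^2}\Big)^q\log\frac K\delta\ \le\ N^*\ \le\ C_p\Big(\frac{\sigma M}{\epsilon^2}\Big)^q\log\frac{K\min\{\kappa_0,M/\epsilon\}}{\delta}.
\]
If $\ell(z)/z^\varrho$ is non-increasing for some $\varrho\in[0,2)$, the lower bound is attained up to a factor depending only on $p$ and $\varrho$. In particular, for $\ell(z)=L_0+L_1z$ and $p=2$,
\[
N^*=\Theta\Big(\frac{(L_0\Delta+L_1^2\Delta^2)\,\sigma^2}{\epsilon^4}\log\frac K\delta\Big).
\]
\end{corollary}

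Two consequences are worth noting. First, Theorem~\ref{thm:sto}(a) with $\eta=\infty$ costs $\cO(\epsilon^{-2-q})$, while iteration-wise CA control costs $\Theta(\epsilon^{-2q})$. Such control therefore leaves the exponent unchanged for $p=2$ and raises it for every $p<2$.

Second, take $p=2$ and consider a method that samples only at its iterates, with a predetermined non-decreasing batch size. To give the guarantee of Theorem~\ref{thm:sto}(b) with $\eta=\epsilon$ and $\delta\le1/4$, it needs a first batch of size $\Omega(\epsilon^{-4})$ by Theorem~\ref{thm:ca}. It also needs $\Omega(\epsilon^{-2})$ iterations, by Theorem~\ref{thm:harm} on noiseless instances. Constant or growing batches thus cannot beat $\epsilon^{-6}$.

\section{Conclusion}
The number $M=\Psi^{-1}(\Delta)$ determines when conflict-avoidant optimization is possible under generalized smoothness and how much it costs. With bounded variance, following the CA direction at every iteration has the same order $\epsilon^{-4}$ as finding a stationary point. We have not settled whether the factor $\kappa^{-2}$ in Corollary~\ref{cor:det} can be removed for rapidly growing $\ell$, or whether the $\log T$ term in Theorem~\ref{thm:sto}(b) is necessary. Our rates are also not claimed for the single-loop and constant-memory recursions of \citet{source}.

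\appendix
\section{Detailed Proofs for the Deterministic Setting}\label{app:det}
We use repeatedly that $v\mapsto\Psi(\sqrt v)$ is $C^1$ on $[0,\infty)$, with derivative $1/(2\ell(\sqrt v))$.

\subsection{Proof of Lemma \ref{lem:grad}}
\begin{proof}
The Hessian is locally bounded, so $\nabla f$ is locally Lipschitz. Let $y(t)$ solve $y'=-\nabla f(y)$ with $y(0)=x$, and put $v(t)=\|\nabla f(y(t))\|^2$. Then
\[
\int_0^tv=f(x)-f(y(t))\le f(x)-f^*.
\]
By Cauchy--Schwarz, $\|y(t)-x\|^2\le t(f(x)-f^*)$. Hence the solution exists for all $t\ge0$, and $\liminf_{t\to\infty}v(t)=0$. Moreover,
\[
v'=-2\langle\nabla f(y),\nabla^2f(y)\nabla f(y)\rangle\ge-2\ell(\sqrt v)\,v,
\qquad\text{so}\qquad\frac{d}{dt}\Psi(\sqrt v)\ge-v.
\]
Integrating gives $\Psi(\sqrt{v(0)})\le\Psi(\sqrt{v(t)})+f(x)-f^*$. Let $t\to\infty$ along a sequence with $v(t)\to0$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:desc}}
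\begin{proof}
First assume that $f(x)-f^*+\xi\Lambda<\Psi(B)$. Define $v:[0,\Lambda]\to[0,\gamma]$ and $b$ by
\[
\int_{v(s)}^\gamma\frac{dz}{\ell(\sqrt{B^2-\gamma^2+z^2})}=s,\qquad b(s)=\sqrt{B^2-\gamma^2+v(s)^2}.
\]
Then $v(0)=\gamma$, $v(\Lambda)=0$, $v'=-\ell(b)$ and $(\Psi(b))'=-v$.

Let $h(s)=f(x-su)-f^*$, and let $s_1$ be the largest point of $[0,\Lambda]$ such that $h\le\Psi(b)$ on $[0,s_1]$. On this interval, Lemma~\ref{lem:grad} gives $\|\nabla f(x-su)\|\le b(s)$, so $h''\le\ell(b)=-v'$. Since $h'(0)\le-\gamma+\xi$, we obtain $h'\le-v+\xi$ on $[0,s_1]$. A second integration gives
\begin{equation}\label{eq:cmp}
h(s_1)-\Psi(b(s_1))\le h(0)-\Psi(B)+\xi s_1<0.
\end{equation}
By continuity and maximality, $s_1=\Lambda$. The first inequality in \eqref{eq:cmp} is then the claimed bound. If $\xi=0$, we also have $h'\le-v\le0$.

In general, take any $B'>B$. Since $\Lambda(B',\gamma)\le\Lambda$ and $\Psi(B')>\Psi(B)$, the strict case applies to $B'$. Both conclusions follow by continuity as $B'\downarrow B$.
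\end{proof}

\subsection{Proof of Theorem \ref{thm:det}}
\begin{proof}
We show by induction that $B_t\ge0$ is defined and $f_i(x_t)-f_i^*\le\Psi(B_t)$ for all $i$. This holds at $t=0$ because $\Psi(M)=\Delta$.

Suppose it holds at $t$ and $\gamma_t>0$. Lemma~\ref{lem:grad} gives $\gamma_t\le\|\nabla f_1(x_t)\|\le B_t$, so the step and $B_{t+1}$ are defined. By \eqref{eq:opt}, $\langle\nabla f_i(x_t),d_t/\gamma_t\rangle\ge\gamma_t$. Lemma~\ref{lem:desc} with $\xi=0$ shows that every $f_i$ is non-increasing along the step and that $f_i(x_{t+1})-f_i^*\le\Psi(B_{t+1})$. This completes the induction. Consequently $\sum_{j<t}\gamma_j^2=M^2-B_t^2\le M^2$ for every $t$.

For the second step rule, define $B_t$ by the same recursion. By Lemma~\ref{lem:desc}, the longest non-increasing step has length at least $\Lambda(B_t,\gamma_t)$. Every objective thus ends at least as low as after a step of length $\Lambda(B_t,\gamma_t)$, and the same induction applies.
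\end{proof}

The constant cannot be improved. For any $s<M$, let every objective be the function of Lemma~\ref{lem:ramp} below, with $\iota=\Delta-\Psi(s)$ and $x_0=0$. Then already $\|d^*(x_0)\|=s$.

\section{Detailed Proofs for the Stochastic Setting}\label{app:sto}
For a matrix $G$, let $|G|$ be the largest Euclidean norm of a column. Then $\|Gw\|\le|G|$ for all $w\in\W$.

\subsection{Auxiliary lemmas}
\begin{lemma}\label{lem:pert}
Write $G=\nabla F(x)$, $d^*=d^*(x)$ and $r=\|d^*\|$. Let $w$ be $\tau$-accurate for $\hat G$, and put $d=\hat Gw$ and $e=|\hat G-G|$. Let $u=d/\|d\|$ if $\|d\|>\tau$, and $u=0$ otherwise. Then
\begin{enumerate}
\item[(i)] $r-e\le\|d\|\le r+e+\tau$;
\item[(ii)] $\langle\nabla f_i(x),u\rangle\ge r-2e-\tau$ for all $i$;
\item[(iii)] $\|d-d^*\|^2\le\tau^2+e(\|d\|+r)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $d^*=Gw^*$ with $w^*\in\W$. First, $\|d\|\ge\|Gw\|-e\ge r-e$. Next, every column $\hat g_i$ of $\hat G$ satisfies $\langle\hat g_i,u\rangle\ge\|d\|-\tau$. This follows from \eqref{eq:acc} if $\|d\|>\tau$, and it is immediate otherwise. Averaging with weights $w^*$ gives $\|d\|-\tau\le\|\hat Gw^*\|\le r+e$, which completes (i). The same inequality gives $\langle\nabla f_i(x),u\rangle\ge\|d\|-\tau-e$, and (ii) follows.

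For (iii), use \eqref{eq:acc} and \eqref{eq:opt} respectively to get
\begin{align*}
\langle d,d-d^*\rangle&=\langle d,d-\hat Gw^*\rangle+\langle d,(\hat G-G)w^*\rangle\le\tau^2+e\|d\|,\\
\langle d^*,d^*-d\rangle&=\langle d^*,d^*-Gw\rangle+\langle d^*,(G-\hat G)w\rangle\le er,
\end{align*}
and add the two lines.
\end{proof}

\begin{lemma}\label{lem:est}
Let $k\ge8$, $\nu=K2^{-k}$ and $e=|\mathrm{Est}(x,\theta)-\nabla F(x)|$. Under Assumption~\ref{as:noise},
\[
\PP(e>\theta)\le\nu\qquad\text{and}\qquad\E(e-\theta)_+^2\le\nu\theta^2/3.
\]
\end{lemma}
\begin{proof}
We may assume $\sigma>0$. Fix an objective and a group, and let $X_1,\dots,X_n$ be the noise vectors in that group. Introduce independent copies $X_j'$ and independent uniform signs $\varepsilon_j$. Symmetrization, Jensen's inequality over the signs, and $p\le2$ give
\[
\E\Big\|\sum_jX_j\Big\|^p\le\E\Big\|\sum_j\varepsilon_j(X_j-X_j')\Big\|^p\le\E\Big(\sum_j\|X_j-X_j'\|^2\Big)^{p/2}\le\sum_j\E\|X_j-X_j'\|^p\le n(2\sigma)^p.
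\]
Let $\lambda\ge1$, and call a group mean bad if its error exceeds $\rho=\lambda\theta/3$. Since $n^{p-1}\ge(96\sigma/\theta)^p$, Markov's inequality shows that a mean is bad with probability at most $(16\lambda)^{-p}\le1/(16\lambda)$. The groups are independent, so at least $k/2$ means are bad with probability at most $2^k(16\lambda)^{-k/2}\le2^{-k}\lambda^{-4}$.

Otherwise, the ball of radius $2\rho$ around any good mean contains more than $k/2$ means. The selected ball then has radius at most $2\rho$ and contains a good mean, so its center has error at most $3\rho=\lambda\theta$. A union bound over objectives gives $\PP(e>\lambda\theta)\le\nu\lambda^{-4}$. Finally,
\[
\E(e-\theta)_+^2\le2\nu\theta^2\int_1^\infty(\lambda-1)\lambda^{-4}\,d\lambda=\nu\theta^2/3.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:sto}}
\begin{proof}
\textbf{Number of samples.} On every run, the budget recursion gives
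\begin{equation}\label{eq:sum}
\sum_{t<T}\gamma_t^2\le B_0^2=4M^2.
\end{equation}
Iteration $t$ uses at most $k[2+(96\sigma/a)^q+(96\sigma/\theta_t)^q]$ samples, and $\theta_t^{-q}\le a^{-q}+(8(\gamma_t+\epsilon)/\eta^2)^q$. Since $T\le577M^2/\epsilon^2$ and $q\ge2$,
\[
\sum_{t<T}(\gamma_t+\epsilon)^q\le\Big(\sum_{t<T}(\gamma_t+\epsilon)^2\Big)^{q/2}\le(2M+\epsilon\sqrt T)^q\le(27M)^q.
\]
Summing over $t$ proves \eqref{eq:cost}.

\medskip\noindent\textbf{A good event.} Write $r_t=\|d^*(x_t)\|$, $\Lambda_t=\Lambda(B_t,\gamma_t)$, and
\[
\tilde e_t=|\tilde G_t-\nabla F(x_t)|,\qquad\hat e_t=|\hat G_t-\nabla F(x_t)|,\qquad\xi_t=(\tilde e_t-a)_++2(\hat e_t-a)_+.
\]
Thus $\tilde e_t+2\hat e_t\le3a+\xi_t$. Each call of $\mathrm{Est}$ uses fresh samples, so Lemma~\ref{lem:est} applies conditionally on everything before the call. As $\theta_t\le a$, Minkowski's inequality gives $\E\xi_t^2\le3\nu a^2$. Therefore $\E\sum_{t<T}\xi_t^2\le3\nu(4M^2+a^2)\le15\nu M^2$. By Markov's inequality, the event
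\[
\mathcal E=\Big\{\sum_{t<T}\xi_t^2\le\frac{M^2}{4\kappa_0^2}\Big\}
\]
has probability at least $1-60\nu\kappa_0^2$. The next three steps are pathwise arguments on $\mathcal E$.

\medskip\noindent\textbf{The budget remains valid.} We claim that, for all $i$ and $0\le t\le T$,
\begin{equation}\label{eq:inv}
f_i(x_t)-f_i^*+\sum_{j=t}^{T-1}\xi_j\Lambda_j<\Psi(B_t).
\end{equation}
By \eqref{eq:step}, \eqref{eq:sum} and Cauchy--Schwarz,
\[
\sum_{j<T}\xi_j\Lambda_j\le\frac1{\ell(0)}\cdot\frac M{2\kappa_0}\cdot2M=\frac{M^2}{\ell(2M)}<\frac{3M^2}{2\ell(2M)}\le\Psi(2M)-\Delta.
\]
This proves the case $t=0$. Suppose that \eqref{eq:inv} holds at $t<T$. If $\gamma_t=0$, then $\Lambda_t=0$ and neither side changes. If $\gamma_t>0$, apply Lemma~\ref{lem:pert}(ii) to the main estimate and Lemma~\ref{lem:pert}(i) to the pilot estimate:
\[
\langle\nabla f_i(x_t),u_t\rangle\ge r_t-2\hat e_t-a\ge\|\tilde d_t\|-\tilde e_t-2\hat e_t-2a\ge\|\tilde d_t\|-5a-\xi_t\ge\gamma_t-\xi_t.
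\]
Together with \eqref{eq:inv}, this verifies the hypotheses of Lemma~\ref{lem:desc}. Hence
\begin{equation}\label{eq:one}
f_i(x_{t+1})\le f_i(x_t)-\Psi(B_t)+\Psi(B_{t+1})+\xi_t\Lambda_t,
\end{equation}
which gives \eqref{eq:inv} at $t+1$.

At $t=T$, \eqref{eq:inv} shows that $B_T>0$. So $\gamma_t<B_t$ for every $t$, and the definition of $\gamma_t$ yields
\begin{equation}\label{eq:r}
r_t\le\|\tilde d_t\|+\tilde e_t\le\gamma_t+5a+\tilde e_t.
\end{equation}

\medskip\noindent\textbf{Stationarity.} By Lemma~\ref{lem:pert}(i) and \eqref{eq:r},
\[
\|\nabla F(x_t)w_t\|\le\|d_t\|+\hat e_t\le r_t+2\hat e_t+a\le\gamma_t+9a+\xi_t.
\]
Both $T^{-1}\sum_t\gamma_t^2$ and $T^{-1}\sum_t\xi_t^2$ are at most $a^2$. The root mean square of the left side is thus at most $11a\le\epsilon$, which is \eqref{eq:stat}.

\medskip\noindent\textbf{CA distance.} Let $\mathcal A_t=\{\tilde e_t\le a,\ \hat e_t\le\theta_t\}$, so that $\PP(\mathcal A_t^c)\le2\nu$. On $\mathcal E\cap\mathcal A_t$, we have $r_t\le\gamma_t+6a$ and $\|d_t\|\le\gamma_t+8a$. Lemma~\ref{lem:pert}(iii) gives
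\[
\|d_t-d^*(x_t)\|^2\le\tau^2+2\theta_t(\gamma_t+\epsilon)\le\frac{\eta^2}{16}+\frac{\eta^2}4\le\Big(\frac{3\eta}4\Big)^2.
\]
Also $\theta_t^2\le a\eta^2/(8\epsilon)=\eta^2/96$, so $\|\nabla F(x_t)w_t-d_t\|\le\theta_t\le\eta/4$. This proves \eqref{eq:ca}.

\medskip\noindent\textbf{Probabilities.} In case (a), $\nu\le\delta/(256\kappa_0^2)$, so $\mathcal E\cap\mathcal A_t$ fails with probability at most $62\nu\kappa_0^2\le\delta$.

In case (b), $\bigcap_{t<T}\mathcal A_t$ fails with probability at most $2T\nu\le\delta$. On this intersection every $\xi_t$ vanishes. Hence $\mathcal E$ holds, and \eqref{eq:one} gives $F(x_{t+1})\le F(x_t)$. By \eqref{eq:sum}, the smallest $\gamma_t$ is at most $a$, and at that iterate $r_t\le7a\le\epsilon$.
\end{proof}

\section{Detailed Proofs for the Lower Bounds}\label{app:low}
Both constructions use a function that nearly attains equality in Lemma~\ref{lem:grad}.

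\begin{lemma}\label{lem:ramp}
Let $0<s'<s$ and $\iota>0$. There is a $C^2$ function $\phi:\R\to[0,\infty)$ that vanishes on a left half-line and satisfies
\[
0\le\phi''\le\ell(\phi'),\qquad\phi'=s\text{ on }[0,\infty),\qquad\phi(0)\le\Psi(s)+\iota,
\]
and $\phi''(y)=0$ whenever $\phi'(y)=s'$.
\end{lemma}
\begin{proof}
Let $c_n(z)=\min\{1,n\sqrt{\operatorname{dist}(z,\{0,s',s\})}\}$. Since $1/c_n$ is integrable on $[0,s]$, the map $v\mapsto-\int_v^sdz/(\ell(z)c_n(z))$ is continuous and strictly increasing there. Let $\psi$ be its inverse, extended by $0$ on the left and by $s$ on the right.

The function $\psi$ is continuous and satisfies $\psi'=\ell(\psi)c_n(\psi)$ except possibly at three points. The right side is continuous, so the identity holds everywhere. Put $\phi(y)=\int_{-\infty}^y\psi$. By a change of variables and dominated convergence,
\[
\phi(0)=\int_0^s\frac{z\,dz}{\ell(z)c_n(z)}\longrightarrow\Psi(s)\qquad(n\to\infty).
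\]
Any sufficiently large $n$ gives all the stated properties.
\end{proof}

\subsection{Proof of Theorem \ref{thm:harm}}
We use the single-objective lower bound in the constant-probability form established in Section 4 of \citet{arjevani}. For $\sigma=0$, see Section 5 of \citet{carmon}.

\begin{lemma}[\citealp{carmon,arjevani}]\label{lem:known}
There are absolute constants $c_1,c_2>0$ such that the following holds for $L_H,D>0$, $\sigma\ge0$ and $0<\epsilon\le c_1\sqrt{L_HD}$. In some dimension, there is a distribution over $C^\infty$ functions $H$ with $\|\nabla^2H\|\le L_H$ and $H(0)-\inf H\le D$, each with an unbiased gradient estimator $g$ of variance at most $\sigma^2$. For any randomized algorithm that observes $(H(x),g(x;\zeta))$ at its queries, with probability at least $1/2$, $\|\nabla H\|>\epsilon$ at each of its first $c_2L_HD\epsilon^{-2}(1+\sigma^2\epsilon^{-2})$ queries.
\end{lemma}

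\begin{proof}[Proof of Theorem \ref{thm:harm}]
It suffices to treat $K=2$, since objectives can be repeated. We give the two objectives large opposite slopes in one extra coordinate $y$. These slopes permit curvature $\ell(s)$ in the other coordinates, yet they cancel in the CA direction.

\medskip\noindent\textbf{Construction.} Set
\[
L=\ell(s),\qquad b=\frac\Gamma{4L},\qquad D=\frac{Lb^2}{36}=\frac{\Gamma^2}{576L},\qquad L_H=\frac L{18},\qquad R=\frac{s\Gamma}L\le\Delta-\Psi(s).
\]
Draw $H$ from Lemma~\ref{lem:known}. Let $S(t)=6t^5-15t^4+10t^3$ on $[0,1]$, extended by $0$ on the left and by $1$ on the right. It is $C^2$, with $0\le S'\le2$, $|S''|\le6$ and $\int_0^1S=1/2$. Define
\[
\chi(y)=S\Big(\frac yb+2\Big),\qquad\omega(z)=\int_0^z\Big[1-S\Big(\frac v{2D}-1\Big)\Big]dv.
\]
Thus $\chi=0$ on $(-\infty,-2b]$ and $\chi=1$ on $[-b,\infty)$. The function $\omega$ is the identity on $[0,2D]$, exceeds $2D$ on $(2D,\infty)$, and equals $3D$ on $[4D,\infty)$. It satisfies $0\le\omega'\le1$ and $|\omega''|\le1/D$.

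By translating the function of Lemma~\ref{lem:ramp}, choose $\phi$ with $\phi'=s$ on $[-2b,\infty)$ and $\phi(-2b)\le\Psi(s)+R/4$. Put $z(x)=H(x)-H(0)+D$ and $h=\omega\circ z$. The objectives are
\[
f_1(x,y)=\phi(y)+\chi(y)h(x),\qquad f_2(x,y)=f_1(x,-y),
\]
and the initial point is $(0,0)$.

\medskip\noindent\textbf{Initial gap.} We have $z\ge H-\inf H\ge0$. Hence $0\le h\le3D$ and $f_i\ge0$. Since $2bs=R/2$ and $D\le R/4$,
\[
f_i(0,0)=\phi(0)+D\le\Psi(s)+R/4+2bs+D\le\Delta.
\]

\medskip\noindent\textbf{Smoothness.} By $L_H$-smoothness, $\|\nabla H\|^2\le2L_H(H-\inf H)\le2L_Hz$. Both $\omega'$ and $\omega''$ vanish on $[4D,\infty)$, so
\[
\|\nabla h\|\le\sqrt{8L_HD},\qquad\|\nabla^2h\|\le L_H+\frac{8L_HD}D=\frac L2.
\]
For $y<-2b$, we have $f_1=\phi(y)$, which satisfies the required Hessian bound. For $y\ge-2b$, we have $\partial_yf_1=s+\chi'h\ge s$, so $\ell(\|\nabla f_1\|)\ge L$. In this region the diagonal Hessian blocks are $\chi\nabla^2h$ and $\chi''h$, with norms at most $L/2$ and $18D/b^2=L/2$. The off-diagonal block $\chi'\nabla h$ has norm at most $(2/b)\sqrt{8L_HD}=2L/9$. Hence $\|\nabla^2f_1\|\le L/2+2L/9\le L$. So $f_1$ is $\ell$-smooth, and by reflection so is $f_2$.

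\medskip\noindent\textbf{Acceptable outputs are stationary for $H$.} Suppose that $f_i(x,y)\le f_i(0,0)+D$ for both $i$. One of the two values equals $\phi(0)+s|y|+h(x)$, so $s|y|+h(x)\le2D$. It follows that $|y|\le2D/s\le b$ and $z(x)\le2D$. At such a point, the two gradients are $(\nabla H(x),s)$ and $(\nabla H(x),-s)$. Therefore $\|d^*(x,y)\|=\|\nabla H(x)\|$.

\medskip\noindent\textbf{Reduction.} Query $H$ once at $0$. After that, one query to $H$ at $x$ gives $F(x,y)$ exactly. It also gives stochastic gradients, by replacing $\nabla H(x)$ with $g(x;\zeta)$ in the formulas for $\nabla f_i$. These are unbiased and have variance at most $\sigma^2$, because $0\le\chi\omega'\le1$.

Run the given algorithm with this oracle, and finally query $H$ at the $x$-part of its output. With probability at least $2/3$, one of these $N+2$ queries has $\|\nabla H\|\le\epsilon$. Since $L_HD=\Gamma^2/10368$, Lemma~\ref{lem:known} applies when $c$ is small, and it gives
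\[
N+2\ge\frac{c_2}{10368}\,\frac{\Gamma^2}{\epsilon^2}\Big(1+\frac{\sigma^2}{\epsilon^2}\Big).
\]
For small enough $c$, the right side is at least $4$, and the theorem follows.
\end{proof}

\subsection{Proof of Corollary \ref{cor:det}}
\begin{proof}
For (a), take $s=M/2$. Then $\Delta-\Psi(s)\ge3M^2/(8\ell(M))$, so $\Gamma\ge M/(2\kappa)$. If $z^2/\ell(2z)$ is non-decreasing, comparing $z=M/4$ with $z=M/2$ gives $\kappa\le4$.

For (b), every $s>0$ is admissible, and $\ell(s)\ge s^2/(2\Psi(s))\ge s^2/(2\Psi(\infty))$. Hence
\[
\Gamma\ge s\min\Big\{1,\frac{\Delta-\Psi(\infty)}{2\Psi(\infty)}\Big\}.
\]
The bound of Theorem~\ref{thm:harm} thus tends to infinity with $s$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:ca}}
\begin{proof}
We hide one slightly shorter gradient among $K$ nearly parallel ones. This turns the failure of Lipschitz continuity \citep{svaiter,huang} into a testing problem.

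\medskip\noindent\textbf{Instances.} Let $\theta=16\eta^2/s$, so that $\theta\le4s/9$ and $\theta\le\sigma/4$. Take $\phi_0$ from Lemma~\ref{lem:ramp} with $s'=s-\theta$ and $\iota=\Delta-\Psi(s)$. Define $\phi_1(y)=\int_{-\infty}^y\min\{\phi_0',s-\theta\}$. This function is $C^2$, because $\phi_0''$ vanishes where $\phi_0'=s-\theta$. Both functions are non-negative, $\ell$-smooth, and at most $\Delta$ at $0$. Moreover, $0\le\phi_0'-\phi_1'\le\theta$.

Let $e_0,\dots,e_K$ be the standard basis of $\R^{K+1}$, and define the unit vectors
\[
u_i=\sqrt{1-\theta/s}\,e_0+\sqrt{\theta/s}\,e_i,\qquad i\in[K].
\]
Instance $j\in[K]$ has $x_0=0$, $f_j(x)=\phi_1(\langle u_j,x\rangle)$, and $f_i(x)=\phi_0(\langle u_i,x\rangle)$ for $i\ne j$. It satisfies Assumptions \ref{as:gap} and \ref{as:smooth}.

\medskip\noindent\textbf{An accurate direction identifies $j$.} At $x_0$, the gradients are $(s-\theta)u_j$ and $su_i$ for $i\ne j$. Since $\langle su_i,(s-\theta)u_j\rangle=(s-\theta)^2$, condition \eqref{eq:opt} gives $d^*(x_0)=(s-\theta)u_j$. Its $j$-th coordinate is $4\eta(s-\theta)/s>2\eta$, and its other coordinates in $[K]$ vanish.

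If $\|d-d^*(x_0)\|\le\eta$, then $j$ is the unique index in $[K]$ at which $d$ is largest. If moreover $d=\nabla F(x_0)w$, comparing $j$-th coordinates gives $w_j>1/2$. Either type of output therefore identifies $j$ with probability at least $1-\delta$.

\medskip\noindent\textbf{Oracle.} Put $\pi=(2\theta/\sigma)^q\le1/4$. In instance $j$, let $\zeta_j=0$, and let the other $\zeta_i$ be independent Bernoulli($\pi$) variables. With $y_i=\langle u_i,x\rangle$, return
\[
g_i(x;\zeta)=\Big[\phi_1'(y_i)+\frac{\zeta_i}\pi\big(\phi_0'(y_i)-\phi_1'(y_i)\big)\Big]u_i.
\]
This is exact for $i=j$. For $i\ne j$, it is unbiased, and its $p$-th central moment is at most
\[
\theta^p\,\E|\zeta_i/\pi-1|^p\le\theta^p(\pi^{1-p}+1)\le2\theta^p\pi^{1-p}=2^{1-p}\sigma^p\le\sigma^p.
\]

\medskip\noindent\textbf{Testing.} The formula for $g_i$ does not involve $j$. We may therefore reveal all $N$ vectors $\zeta$ to the algorithm, which can then answer its own queries. Draw $j$ uniformly, and let $U$ be the set of coordinates that are zero in all $N$ vectors. The likelihood of the data is the same for every $j\in U$ and vanishes for $j\notin U$. So the posterior is uniform on $U$, and any guess is wrong with probability at least $\frac12\PP(|U|\ge2)$.

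Each $i\ne j$ belongs to $U$ independently with probability $\beta=(1-\pi)^N\ge e^{-2\pi N}$. Hence $2\delta\ge1-e^{-(K-1)\beta}$. For $\delta\le1/4$, this gives $(K-1)\beta\le-\log(1-2\delta)\le3\delta$. We conclude that
\[
N\ge\frac1{2\pi}\log\frac{K-1}{3\delta}\ge\frac12\Big(\frac{\sigma s}{32\eta^2}\Big)^q\log\frac K{6\delta}.
\]
If $M=\infty$ and $\sigma>0$, all sufficiently large $s$ are admissible, which proves the last claim.
\end{proof}

\subsection{Proof of Corollary \ref{cor:tight}}
\begin{proof}
The lower bound is Theorem~\ref{thm:ca} with $s=M/2$ and $\eta=\epsilon$. Here $K/\delta\ge8$, so $\log(K/(6\delta))\ge\frac18\log(K/\delta)$.

For the upper bound, take the smaller of the two least admissible values of $k$ in Theorem~\ref{thm:sto}, noting that the guarantee in (b) implies the one in (a). Since $\epsilon\le\min\{M,\sigma\}$ and $q\ge2$, the bracket in \eqref{eq:cost} is at most $3(\sigma M/\epsilon^2)^q$.

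Now suppose that $\ell(z)/z^\varrho$ is non-increasing. Then $\ell(z)\ge\ell(M)(z/M)^\varrho$ for $z\le M$, and the reverse inequality holds for $z\ge M$. With $\lambda=2^{1/(2-\varrho)}$, it follows that
\[
\Delta=\Psi(M)\le\frac{M^2}{(2-\varrho)\ell(M)}\le\int_M^{\lambda M}\frac{z\,dz}{\ell(z)}.
\]
Every $\ell$-smooth function is also $\tilde\ell$-smooth for $\tilde\ell=\max\{\ell,\ell(M)\}$. As $\tilde\ell\ge\ell$, with equality on $[M,\infty)$, the number $\tilde M$ associated with $\tilde\ell$ satisfies $M\le\tilde M\le\lambda M$. Moreover, $\tilde\ell(2\tilde M)/\tilde\ell(0)\le(2\lambda)^\varrho$. Theorem~\ref{thm:sto}(a) applied with $\tilde\ell$ therefore matches the lower bound up to a factor depending only on $p$ and $\varrho$. The last formula of the corollary is the case $\varrho=1$, $p=2$.
\end{proof}

\end{document}
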